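# Short Proofs of Exactness and Weak Completeness for Invariant Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Xue, Zhan and Katoen showed that, for a polynomial differential equation, finitely many sign conditions on the Lie derivatives of a polynomial hold exactly when its zero sub-level set is an inductive invariant. We give a short, direct proof: one limit formula yields both directions, and the only other tool is uniqueness for a linear differential equation. We also reprove the weak completeness of their branch-and-bound synthesis. Suppose that a bounded parameter domain contains a neighbourhood of valid parameters. With exact computation, positive tolerance and regularization, and fine enough bisection, the search terminates and returns a certificate. The proof needs no assumption on the degrees of the multipliers or on KKT points.

## 1 Introduction

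Safety verification of a hybrid system requires reasoning about differential equations whose solutions are rarely available in closed form. A *barrier certificate* [7] avoids the solutions. It is a function whose zero sub-level set contains all reachable states and no unsafe state, and whose defining conditions refer only to the vector field. Most such conditions are sufficient for inductive invariance without being necessary.

Wang et al. [13] introduced the *invariant barrier-certificate condition* and proved two main results about it.¹ The first is *exactness*: the condition recognizes every polynomial sub-level set that is invariant and separates the initial states from the unsafe ones [13, Thm. 4]. The second is *weak completeness*: their synthesis algorithm finds a certificate if the template contains one that survives small changes of the parameters [13, Thm. 11].

Both results rest on outside theory. Exactness is reduced to the criterion of Liu, Zhan and Zhao [4], whose proof uses analyticity of solutions and an induction over Lie derivatives of all orders. The synthesis algorithm calls a local solver for bilinear matrix inequalities (BMIs). Termination of that solver is derived from a convergence theorem in [11], assuming finitely many KKT points.

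In this paper we prove both results from elementary calculus and linear algebra. For exactness, we examine an escaping trajectory at a single point, its last zero, and obtain a contradiction from the sign of one derivative. For weak completeness, a completed square and a telescoping sum replace the convergence theory, after which the covering argument of [13] applies. The hypothesis of [13, Thm. 11] that the multiplier degrees be large enough is not needed. The proofs are collected in Appendix A, and Section 7 compares them with earlier ones.

¹ Theorem numbers refer to the May 2021 arXiv version of [13].

## 2 The Argument at a Glance

**Example 1 (damped oscillator).** Let $\dot x_1=x_2$ and $\dot x_2=-x_1-x_2$, with initial set $x_1^2+x_2^2\le1$ and unsafe set $x_1\ge2$. The template $B=x_1^2+x_2^2-a$ has Lie derivatives
$$\mathcal L^1B=-2x_2^2,\qquad \mathcal L^2B=4x_1x_2+4x_2^2,\qquad \mathcal L^3B=-4x_1^2-12x_1x_2-4x_2^2 .$$

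Invariance is evident here, since $B$ never increases. We use the example only to display the general steps.

**1) Obtain a Linear Equation.** One computes $\mathcal L^4B=-4\mathcal L^1B-6\mathcal L^2B-3\mathcal L^3B$. Thus the value $g(t)$ of $B$ along any trajectory solves a homogeneous linear equation of order four.

**2) Move to the Last Zero.** If a trajectory escaped from $\{B\le0\}$, we could restart it so that $g(0)=0$ and $g>0$ just afterwards. As $g$ is a non-zero solution, one of $g'(0),g''(0),g'''(0)$ would be non-zero. The first non-zero one would be positive.

**3) Compare Signs.** We have $\mathcal L^1B\le0$. Where it vanishes, $\mathcal L^2B=0$ and $\mathcal L^3B=-4x_1^2\le0$. So no trajectory escapes.

**4) Search the Parameters.** The certificates are given by $1\le a<4$. Repeated bisection of a bounded interval around these values produces a cell that consists of certificates only. The search succeeds there, provided that the solver calls made on the way terminate.

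## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix and $\otimes$ for the Kronecker product. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

**Systems and Invariants.** Fix a polynomial vector field $f$ on $\mathbb R^n$, an initial set $\mathcal X_0$ and an unsafe set $\mathcal X_u$. Let $\zeta_x\colon[0,T_x)\to\mathbb R^n$ be the maximal forward solution of $\dot x=f(x)$ starting at $x$. A set $\Psi$ is an *(inductive) invariant* if $\zeta_x(t)\in\Psi$ for all $x\in\Psi$ and $t\in[0,T_x)$. The proofs apply unchanged to shorter positive time horizons.

**Lie Derivatives.** Put $\mathcal L^0B=B$ and $\mathcal L^{i+1}B=\langle\nabla\mathcal L^iB,f\rangle$. An integer $N\ge1$ is a *threshold* for a polynomial $B$ if there are polynomials $q_0,\dots,q_N$ with
$$\mathcal L^{N+1}B=\sum_{j=0}^{N}q_j\,\mathcal L^jB. \tag{1}$$
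Thresholds exist because ascending chains of polynomial ideals stabilize. The completeness threshold of [13] is the least one. For a template $B(a,x)$, the same reasoning in $\mathbb R[a,x]$ gives one threshold for all $a$, as in [4, Thm. 16].

We use the following textbook fact.

**Fact (Linear uniqueness).** *Let $c_0,\dots,c_N$ be continuous on $[0,b]$. If $g^{(N+1)}=\sum_{j=0}^Nc_jg^{(j)}$ on $[0,b]$ and $g(0)=\dots=g^{(N)}(0)=0$, then $g\equiv0$.*

Indeed, $w=\sum_{j=0}^N(g^{(j)})^2$ satisfies $w'\le Cw$ for some constant $C$. So $e^{-Ct}w$ is non-negative, non-increasing and initially zero.

## 4 Exactness of the Barrier-Certificate Condition

### 4.1 The Condition

**Definition 1 (Invariant barrier certificate [13]).** A polynomial $B$ with threshold $N$ is an *invariant barrier certificate* if it satisfies:

1. (initial) $B\le0$ on $\mathcal X_0$;
2. (consecution) for all $x\in\mathbb R^n$ and $1\le i\le N$,
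$$\mathcal L^0B(x)=\dots=\mathcal L^{i-1}B(x)=0\ \Longrightarrow\ \mathcal L^iB(x)\le0;$$
3. (separation) $B>0$ on $\mathcal X_u$.

**Theorem 1 (Inductive invariance).** *Let $f$ and $B$ be polynomial, and let $N$ be any threshold for $B$. The set $\Psi=\{x\mid B(x)\le0\}$ is an invariant if and only if consecution holds. Hence $B$ is an invariant barrier certificate if and only if $\Psi$ is an invariant with $\mathcal X_0\subseteq\Psi$ and $\Psi\cap\mathcal X_u=\emptyset$.*

This is [13, Thm. 4] in full. We assume neither that $\Psi$ is bounded nor that $\nabla B\ne0$ on its boundary.

*Remark 1.* The proof works verbatim for $f\in C^N$ and $B\in C^{N+1}$, provided that (1) holds with continuous $q_j$. In particular, it makes no use of analyticity.

### 4.2 The BMI Encodings

Let $B(a,x)$ be a polynomial template, affine in $a$, with threshold $N$. A parameter $a$ is *valid* if $B(a,\cdot)$ is an invariant barrier certificate. Let $\mathcal X_0=\{p_0\le0\}$ and $\mathcal X_u=\{p_u\le0\}$ for polynomials $p_0,p_u$. Further defining inequalities only add further multipliers.

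The *sufficient encoding* of [13] fixes a margin $e>0$ and requires
$$\sigma,\quad\sigma',\quad-B+\sigma p_0,\quad B+\sigma'p_u-e,\quad-\mathcal L^iB+\sum_{j<i}v_{i,j}\mathcal L^jB\quad(1\le i\le N) \tag{2}$$
to be sums of squares. Here $\sigma,\sigma',v_{i,j}$ are unknown polynomials of prescribed degrees. Write each polynomial in (2) as $m^\top Qm$, where $m$ is a vector of monomials and $Q$ is a symmetric Gram matrix. Collect all unknowns other than $a$ in a vector $s$, and let $\mathcal F(a,s)$ be block diagonal with blocks $-Q$. Its entries have degree at most two in $(a,s)$. The resulting problem is
$$\text{maximize }\lambda\quad\text{subject to}\quad\mathcal B(z):=\mathcal F(a,s)+\lambda I\preceq0,\quad(a,s)\in K, \tag{3}$$
where $z=(\lambda,a,s)$ and $K$ is compact. As in [13, Assumption 1], the parameters are confined to closed balls $\mathcal C_a$ and $\mathcal C_s$. We impose these bounds as constraints, so $K\subseteq\mathcal C_a\times\mathcal C_s$.

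**Lemma 1 (Sufficient encoding [13]).** *In the sufficient encoding, if $(\lambda,a,s)$ is feasible for (3) and $\lambda\ge0$, then $a$ is valid.*

There is also a *necessary encoding* [13, Thm. 6], which relaxes (2) by ball constraints and shifted margins. We use only that it too leads to a problem of the form (3).

## 5 Termination of the Difference-of-Convex Iteration

Write the quadratic part of $\mathcal B(z)$ as $(z\otimes I)^\top M(z\otimes I)$ with $M$ symmetric. Split $M=M_1-M_2$ with $M_1,M_2\succeq0$, for instance by eigendecomposition, and put
$$\mathcal B^-(z)=(z\otimes I)^\top M_2(z\otimes I),\qquad\mathcal B^+=\mathcal B+\mathcal B^- .$$

Fix a regularization weight $\gamma>0$ (written $-\delta/2$ in [13]) and a tolerance $\varepsilon>0$. The local solver of [13] is the following, where $D$ denotes the derivative.

**Algorithm 1 (BMI-DC).** Start from a feasible point $z^0$ of (3). Given $z^k$, let $z^{k+1}$ maximize $\lambda-\gamma\|z-z^k\|^2$ subject to $(a,s)\in K$ and
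$$\mathcal B^+(z)-\mathcal B^-(z^k)-D\mathcal B^-(z^k)(z-z^k)\preceq0. \tag{4}$$
Stop as soon as $\|z^{k+1}-z^k\|<\varepsilon$. Return the set $S$ of all iterates, including $z^0$.

**Lemma 2 (Soundness and termination).** *Every $(a^0,s^0)\in K$ extends to a point $z^0$ with $\mathcal B(z^0)\prec0$. From any feasible $z^0$, each sub-problem has a maximizer and each iterate is feasible for (3). The algorithm stops after at most*
$$1+\frac{\Lambda-\lambda^0}{\gamma\varepsilon^2}$$
*iterations, where $\Lambda=\max_K(-\mathcal F_{11})$ and $\mathcal F_{11}$ is the top-left entry of $\mathcal F$.*

The lemma does not assert convergence to a KKT point, which the search below does not require.

## 6 Weak Completeness of Branch-and-Bound

The search divides $\mathcal C_a$ into *cells*. The bisection rule is left open in [13], and we allow any fixed rule with the following properties:

- each cell is split into two non-empty compact cells whose union it is;
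- each cell $\mathcal C$ is assigned a size $L_{\mathcal C}>0$;
- the largest size and the largest diameter at depth $k$ tend to zero as $k\to\infty$.

One such rule halves a cell across the longest edge of its bounding box and takes the diameter as the size.

**Algorithm 2 (Branch-and-Bound [13]).** Fix a granularity $\eta>0$, set $S_{\rm glb}=\emptyset$, and call Search$(\mathcal C_a)$. The procedure Search$(\mathcal C)$ is:

1. If $L_{\mathcal C}<\eta$, return $\bot$.
2. Sample $a\in\mathcal C$, and return it if it is valid.
3. If no point of $S_{\rm glb}$ has its $a$-component in $\mathcal C$:
   - (a) run Algorithm 1 from a strictly feasible point with $a^0\in\mathcal C$, and add its output $S$ to $S_{\rm glb}$;
   - (b) if some point of $S$ has a valid $a$-component, return that component.
4. Bisect $\mathcal C$ and search the two parts in turn. Return the first result other than $\bot$, or $\bot$ if both searches fail.

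In Step 3(a), $K$ may be either $\mathcal C\times\mathcal C_s$ or $\mathcal C_a\times\mathcal C_s$. Following [13], each encoding permits one shortcut. With the necessary encoding, Step 2 may be omitted. With the sufficient encoding, the test in Step 3(b) may be replaced by $\lambda\ge0$.

As in the completeness theorem of [13], sub-problems and validity tests are taken to be solved exactly. Validity is a first-order statement over the reals, so it is decidable for algebraic data [10].

**Theorem 2 (Weak completeness).** *In the setting above, Algorithm 2 terminates for every $\eta>0$, and any parameter that it returns is valid.*

*Suppose further that there are $\hat a\in\mathcal C_a$ and $r>0$ with the following property: for every $a\in\mathcal C_a$ with $\|a-\hat a\|<r$, the set $\{x\mid B(a,x)\le0\}$ is an invariant that contains $\mathcal X_0$ and avoids $\mathcal X_u$. Then there is $\eta_0>0$, depending only on $r$ and the bisection of $\mathcal C_a$, such that the algorithm returns a valid parameter whenever $\eta\le\eta_0$.*

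*This holds for either encoding, with or without its shortcut, for all multiplier degrees at which (3) is formed, and for all choices of samples.*

By Theorem 1, the hypothesis on $\hat a$ says that all parameters near $\hat a$ are valid. This is hypothesis (3) of [13, Thm. 11], and $\eta\le\eta_0$ is its hypothesis (1). Its hypothesis (2), on degrees, has been dropped.

*Remark 2.* The guarantee comes from bisection and validity testing. The local solver may shorten the search, but the proof needs only that it stops and does not return false certificates.

## 7 Related Work

Barrier certificates originate with Prajna and Jadbabaie [7]. Higher-order Lie derivatives were used for invariance checking by Taly and Tiwari [9]. Liu, Zhan and Zhao [4] reduced the test to finitely many derivatives. For one non-strict inequality on $\mathbb R^n$, their criterion says that wherever $B\le0$, the first non-zero entry of $(\mathcal L^0B,\dots,\mathcal L^NB)$, if there is one, is negative. This is consecution in another form [13, Lemma 2], so Theorem 1 also reproves that case of their criterion.

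The proof in [4] expands $B$ along trajectories in a convergent power series and classifies points into three kinds. It then shows by induction that (1) propagates to all higher derivatives. Ghorbal and Sogokon [3] streamline the passage from local to global behaviour by real induction and exit sets, while retaining the power series and the stabilized ideal. Our proof needs none of these steps, and it never considers a derivative beyond order $N+1$.

The closest work is that of Platzer and Tan [6], which builds on the differential radical invariants of Ghorbal and Platzer [2]. **Reading (1) as a linear differential equation is not our idea**: it is their vectorial Darboux argument [6, Sect. 4]. They combine it with a characterization of local progress and a real induction axiom. Panja and Platzer [5] recently recast that development in terms of local egress. We dispense with the characterization of local progress: the trajectory is already known to be positive after its last zero, so one limit at that point suffices, and the same limit gives the converse. The last-zero device and Taylor's formula are classical. Our contribution is this shorter arrangement, for the case that Theorem 1 requires. The works [3–6] treat general semi-algebraic sets, which we do not.

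On the optimization side, Algorithm 1 is an instance of the method of Tran Dinh, Gumussoy, Michiels and Diehl [11], and its eigendecomposition goes back to [12]. Inequality (7) below is the standard progress estimate for proximal methods [8], and a version of it is [11, Lemma 4.2]. We sum it directly, instead of deducing termination from convergence of the iterates as in [13, Thm. 10]. The covering argument that finishes Theorem 2 is the one in [13]. An extended version of that paper appeared as [14], but our comparison is with the proofs in [13]. For the algebra behind thresholds, see [1].

## 8 Conclusion

For polynomial systems, exactness of the invariant barrier-certificate condition follows from one limit formula and linear uniqueness. Weak completeness, under the hypotheses of Theorem 2, needs in addition only a telescoping sum and a small enough cell. Neither proof depends on analyticity, a Positivstellensatz or KKT theory. We make no claim about floating-point implementations, or about templates whose valid parameters have empty interior.

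## Appendix A: Proofs

**Proof (of Theorem 1).** For a point $x$, put $g(t)=B(\zeta_x(t))$. The chain rule gives $g^{(i)}(t)=\mathcal L^iB(\zeta_x(t))$. By Taylor's formula, for $1\le i\le N$,
$$\mathcal L^0B(x)=\dots=\mathcal L^{i-1}B(x)=0\quad\Longrightarrow\quad\mathcal L^iB(x)=i!\,\lim_{t\downarrow0}\frac{g(t)}{t^i}. \tag{5}$$

Suppose that $\Psi$ is an invariant. If $x$ satisfies the premise of (5), then $x\in\Psi$, so $g\le0$ and the limit is non-positive. This is consecution.

Conversely, assume consecution, and suppose that a trajectory from $\Psi$ reaches a point where $B>0$. Restart it at the last earlier time at which $B=0$, and call the new starting point $x$. Then $g(0)=0$ and $g>0$ on some interval $(0,b]$. By (1),
$$g^{(N+1)}(t)=\sum_{j=0}^Nq_j(\zeta_x(t))\,g^{(j)}(t)\qquad(0\le t\le b).$$
Since $g\not\equiv0$, linear uniqueness gives a least $i\le N$ with $\mathcal L^iB(x)=g^{(i)}(0)\ne0$, and $i\ge1$. This number is non-negative by (5) and non-positive by consecution, a contradiction.

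Finally, the initial and separation conditions say exactly that $\mathcal X_0\subseteq\Psi$ and $\Psi\cap\mathcal X_u=\emptyset$. ∎

**Proof (of Lemma 1).** Each Gram matrix satisfies $Q\succeq\lambda I\succeq0$, so all polynomials in (2) are non-negative. Hence $B\le\sigma p_0\le0$ on $\mathcal X_0$, and $B\ge e-\sigma'p_u>0$ on $\mathcal X_u$. Where $\mathcal L^0B,\dots,\mathcal L^{i-1}B$ vanish, the last polynomial in (2) equals $-\mathcal L^iB$, which gives consecution. ∎

**Proof (of Lemma 2).** For the first claim, take $\lambda^0$ below the least eigenvalue of $-\mathcal F(a^0,s^0)$.

Since $\mathcal B^-$ is a homogeneous quadratic,
$$\mathcal B^-(z)=\mathcal B^-(z^k)+D\mathcal B^-(z^k)(z-z^k)+\mathcal B^-(z-z^k).$$
So constraint (4) reads
$$\mathcal B(z)+\mathcal B^-(z-z^k)\preceq0. \tag{6}$$
As $\mathcal B^-\succeq0$, every feasible point of the sub-problem is feasible for (3). If $z^k$ is feasible for (3), then it satisfies (6) itself. The feasible set of the sub-problem is then closed and non-empty. Its objective tends to $-\infty$ as $\|z\|\to\infty$, so a maximizer $z^{k+1}$ exists. By induction, all iterates exist and are feasible.

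Comparing the objective at $z^{k+1}$ and at $z^k$ gives
$$\lambda^{k+1}-\lambda^k\ge\gamma\|z^{k+1}-z^k\|^2. \tag{7}$$
Feasibility gives $\lambda^k\le\Lambda$, by the top-left entry of $\mathcal B(z^k)\preceq0$. Summing (7), at most $(\Lambda-\lambda^0)/(\gamma\varepsilon^2)$ steps have length $\varepsilon$ or more. The first shorter step ends the run. ∎

**Proof (of Theorem 2).** The sizes of the cells tend uniformly to zero, so the recursion is finite. By Lemma 2, each call to Algorithm 1 can be started and terminates. A returned parameter has either passed the validity test or is valid by Lemmas 1 and 2.

Choose a depth $k$ at which all cells have diameter less than $r$. Let $\eta_0$ be the least size among the finitely many cells of depth at most $k$. Suppose that $\eta\le\eta_0$ and that the algorithm returns $\bot$. Then every cell of depth at most $k$ is entered and passes Step 1. One cell $\mathcal C$ of depth $k$ contains $\hat a$, and by Theorem 1 all its points are valid.

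If Step 2 is present, it returns a parameter from $\mathcal C$, a contradiction. If it is omitted, then Step 3(b) uses the full validity test, and every point of $S_{\rm glb}$ has already failed that test. So no such point has its $a$-component in $\mathcal C$, and Step 3(a) is executed. Its output contains the starting point, whose component $a^0\in\mathcal C$ is valid. Step 3(b) therefore returns a parameter, again a contradiction. ∎
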